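\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\runin}[1]{\par\medskip\textit{#1.}\textemdash}
\newenvironment{statement}[1]{\par\smallskip\noindent\textbf{#1.}\ \itshape}{\par\smallskip}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\smallskip}

\begin{document}

\title{A Short Proof That Recurrent and Layer-Dependent Random Machines Compute the Same Distribution of Functions at Infinite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mozeika, Li and Saad found that sharing the random parameters of a wide layered machine among its layers leaves the distribution of the Boolean functions it computes unchanged. We give a short proof, for fixed depth and input size and for width tending to infinity. In dense networks with Gaussian weights, all preactivations are linear images of one Gaussian sample of fixed dimension, and a compactness argument gives the limit with no reference to correlations between layers. This covers every nonzero, almost everywhere continuous activation that grows more slowly than each $e^{\varepsilon x^2}$, including sign and ReLU. A supplement extends the result to measurable activations of the same growth. Sparse Boolean circuits are treated by a classical tree argument.
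\end{abstract}

\maketitle

Neural networks and Boolean circuits both build complicated functions by stacking layers of simple elements. When the elements and their connections are drawn at random, the machine defines a probability distribution on functions, which describes what the architecture typically represents. This distribution has been studied for wide neural networks~\cite{Poole,Lee} and for random Boolean formulas~\cite{Savicky}.

Mozeika, Li and Saad~\cite{MLS} compared layer-dependent architectures, in which each layer is sampled afresh, with recurrent ones, in which one sample serves all layers. Their main result is that the two give the same distribution of Boolean functions at infinite width, both in dense networks and in sparse circuits. They derived it from the saddle point of a generating functional; see also~\cite{Segadlo}.

The difficult case is the dense recurrent network, where the weight matrix acts on vectors that depend on it. A rigorous proof follows from Yang's master theorem~\cite[Theorem 5.4]{Yang}, which rests on Gaussian conditioning~\cite{Bolthausen,BM}. That proof tracks the joint law of all layers and regresses each new field on the earlier ones. It therefore needs pseudoinverses of Gram matrices, together with a proof that their ranks stabilize. The quantitative version in~\cite{Agazzi} also compares conditional means and covariances, after a reduction to nondegenerate Gram matrices. It assumes Lipschitz nonlinearities, as do the bounds obtained from the more direct coupling of Reeves~\cite{Reeves}, and this excludes hidden sign units.

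Closest to our argument are the analyses of weight-tied networks of rectified linear units (ReLUs) by Allen-Zhu, Li and Song~\cite{ALS} and by Ling \emph{et al.}~\cite{Ling}, and the analysis of message passing by Li and Wei~\cite{LiWei}. They use the Gram--Schmidt procedure to write the fields as combinations of independent Gaussian vectors. They then obtain finite-width estimates, uniform in the coefficients, from covering arguments and concentration inequalities adapted to the nonlinearity. We take from them both the representation (Lemma~1; see also~\cite{Lu,Reeves}) and the idea of treating all coefficients at once.

The contribution of this Letter is the observation that, for the equivalence, \emph{compactness can replace all these estimates} (Lemma~2). The coefficients need not be computed, and need not even converge, because all their limit points give the same Gaussian law. The resulting proof treats both architectures together and uses no cross-layer overlaps, matrix inverses or Lipschitz bounds. It applies at fixed depth to nonzero, almost everywhere continuous activations of moderate growth, a class containing every activation used in~\cite{MLS}. For sparse circuits we include the tree argument of Derrida and Weisbuch~\cite{DW,DGZ}, for which we claim no novelty.

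\runin{Framework}
A machine has layers $l=0,\dots,L$ of $N$ nodes each, and is run on all $M=2^n$ inputs $\vec s_\gamma\in\{-1,1\}^n$ at once. Throughout, $n$ and $L$ are fixed while $N\to\infty$. The activities of layer $l$ form an $N\times M$ matrix $S^l$. Its row $S^l_i$ is the table of the function computed at node $i$, and we write all such tables as row vectors.

The rows of $S^0$ are independent samples from a law $P^0$ on $\{-1,1\}^M$, independent of everything else. In~\cite{MLS}, $P^0$ is the law of the table of a uniformly chosen entry of an input vector $\vec S^I$, such as $\vec s$, $(\vec s,1)$ or $(\vec s,-\vec s,1,-1)$. Here it is arbitrary. The object of study is the fraction of output nodes that compute $\bm f\in\{-1,1\}^M$,
\begin{equation}
P^L_N(\bm f)=\frac1N\,\#\{i: S^L_i=\bm f\}.
\end{equation}

(i) In a \emph{dense network},
\begin{equation}
H^l=\frac{\sigma}{\sqrt N}\,W^lS^{l-1}+\sigma_b\,b^l\bm 1,\qquad S^l=\alpha^l(H^l).
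\label{eq:net}
\end{equation}
Here $\sigma>0$, $\sigma_b\ge0$, and $\bm 1$ is a row of $M$ ones. The $N\times N$ matrix $W^l$ and the column $b^l$ have independent $\Nor(0,1)$ entries. The pairs $(W^l,b^l)$ are independent in the layer-dependent architecture and all equal in the recurrent one. The activations act entrywise, and $\alpha^L=\sgn$, with $\sgn 0=1$.

We call a Borel function $F$ \emph{tame} if for each $\varepsilon>0$ there is a constant $C$ with $|F(x)|\le Ce^{\varepsilon|x|^2}$ for all $x$. Sums, products and linear substitutions preserve tameness.

(ii) In a \emph{sparse circuit}, each node has a rule, consisting of $k$ parents and a gate $\alpha:\{-1,1\}^k\to\{-1,1\}$. The parents are uniform in $\{1,\dots,N\}$, the gate has a fixed distribution, and these choices are independent. The node applies the gate to the activities of its parents in the previous layer. Rules are drawn independently for each pair $(i,l)$ in the layer-dependent architecture, and once for each $i$ in the recurrent one. Each computed bit may also be flipped independently with probability $p\ge0$. The quenched noise of~\cite{MLS} is a special case of a random gate.

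\runin{Layer-dependent and recurrent architectures}
We begin with dense networks. Put $d=LM$, and let $q^l_N=(S^l)^\top S^l/N$ be the matrix of equal-layer overlaps. The network applies its weights to only $d$ vectors, so it sees only $d$ Gaussian numbers per node.

\begin{statement}{Lemma 1}
In either architecture there are an $N\times d$ matrix $G$ of independent $\Nor(0,1)$ entries, independent of $S^0$, and random $d\times M$ matrices $A^1,\dots,A^L$ such that
\begin{equation}
H^l=GA^l,\qquad (A^l)^\top A^l=\sigma^2q_N^{l-1}+\sigma_b^2\,\bm 1^\top\bm 1 .
\label{eq:rep}
\end{equation}
\end{statement}

\begin{pf}
Form a matrix $V$ by placing the distinct weight matrices and bias columns side by side, followed by $d$ spare independent standard Gaussian columns. Then $H^l=VX^l$, where $X^l$ has $\sigma S^{l-1}/\sqrt N$ and $\sigma_b\bm 1$ in the rows that match $W^l$ and $b^l$, and zeros elsewhere.

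List the columns of $X^1,\dots,X^L$ in order as $x_1,\dots,x_d$. Apply Gram--Schmidt to obtain orthonormal vectors $e_1,\dots,e_d$; when the residual of $x_t$ is zero, take for $e_t$ the $t$th spare coordinate vector. Set
\[
U=(e_1,\dots,e_d),\qquad G=VU,\qquad A^l=U^\top X^l .
\]
Since $X^l=UA^l$, we have $H^l=GA^l$ and $(A^l)^\top A^{l'}=(X^l)^\top X^{l'}$. This gives Eq.~(\ref{eq:rep}).

It remains to find the law of the columns $g_t=Ve_t$. Fix $S^0$. The vector $x_t$ is determined by the earlier fields $Vx_s=\sum_{r\le s}(e_r\cdot x_s)\,g_r$, $s<t$. By induction, $x_t$ and $e_t$ are thus functions of $g_1,\dots,g_{t-1}$.

Suppose that, given $g_1,\dots,g_{t-1}$, the restriction of $V$ to $\{e_1,\dots,e_{t-1}\}^\perp$ is standard Gaussian, as it is for $t=1$. Under this conditioning $e_t$ is a fixed unit vector of that subspace. By rotation invariance, $g_t$ and the restriction of $V$ to $\{e_1,\dots,e_t\}^\perp$ are then independent and standard Gaussian. So the supposition passes to $t+1$, and each $g_t$ is standard Gaussian given $S^0,g_1,\dots,g_{t-1}$.
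\end{pf}

The matrices $A^l$ depend on $G$ in a complicated way. The next lemma, an elementary uniform law of large numbers (compare~\cite{Rao}), makes this dependence irrelevant.

\begin{statement}{Lemma 2}
Let $z_1,\dots,z_N$ be the rows of $G$ at width $N$. With probability one, the following holds simultaneously for all sequences of $d\times m$ matrices $A_N$ such that $A_N^\top A_N$ has a limit $c$, and all tame $F$ that are continuous $\Nor(0,c)$-almost everywhere:
\begin{equation}
\frac1N\sum_{i=1}^NF(z_iA_N)\longrightarrow \E F(\bm h),\qquad \bm h\sim\Nor(0,c).
\label{eq:lln}
\end{equation}
\end{statement}

\begin{pf}
By the law of large numbers, almost surely the empirical law of the $z_i$ converges weakly to $\Nor(0,I_d)$ and $N^{-1}\sum_ie^{|z_i|^2/10}$ stays bounded. (Apply the fourth-moment proof of the strong law to $e^{|z|^2/10}$ and to indicators of rational boxes. It needs no relation between the samples at different widths.) Fix such a realization, and let $Z_N$ be a uniformly chosen row of $G$.

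The $A_N$ are bounded, since $\operatorname{Tr}A_N^\top A_N$ converges. Every subsequence therefore has a further subsequence on which $A_N\to A$, with $A^\top A=c$. Along it, $Z_NA_N$ converges in law to $\Nor(0,A^\top A)=\Nor(0,c)$. This limit does not depend on $A$, so the whole sequence converges to it.

By the continuous mapping theorem, $F(Z_NA_N)$ converges in law to $F(\bm h)$. Tameness gives $F(Z_NA_N)^2\le Ce^{|Z_N|^2/10}$. The second moments are thus bounded, and the means converge.
\end{pf}

Now define $q^0=\E\,\bm f^\top\bm f$ with $\bm f\sim P^0$, and for $l\ge1$
\begin{equation}
\begin{aligned}
c^l&=\sigma^2q^{l-1}+\sigma_b^2\,\bm 1^\top\bm 1,\\
q^l_{\gamma\gamma'}&=\E\,\alpha^l(h_\gamma)\,\alpha^l(h_{\gamma'}),\qquad \bm h\sim\Nor(0,c^l).
\end{aligned}
\label{eq:rec}
\end{equation}

\begin{statement}{Theorem 1}
Fix $n$ and $L$. Let each $\alpha^l$ be tame, continuous Lebesgue-almost everywhere, and not almost everywhere zero. In both architectures, almost surely and hence in mean,
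\begin{equation}
P^L_N(\bm f)\longrightarrow P^L(\bm f):=\Pr_{\bm h\sim\Nor(0,c^L)}[\sgn\bm h=\bm f].
\label{eq:dense}
\end{equation}
\end{statement}

\begin{pf}
The diagonal entries of each $c^l$ are positive, by induction from $q^0_{\gamma\gamma}=1$. Each $h_\gamma$ therefore has a density, so $\bm h\mapsto\alpha^l(\bm h)$ is continuous $\Nor(0,c^l)$-almost everywhere, even when $c^l$ is singular.

Almost surely, $q^0_N\to q^0$ and the conclusion of Lemma~2 holds. If $q_N^{l-1}\to q^{l-1}$, then $(A^l)^\top A^l\to c^l$ by Eq.~(\ref{eq:rep}), so Eq.~(\ref{eq:lln}) applies to the rows $H^l_i=z_iA^l$. Taking $F(\bm h)=\alpha^l(h_\gamma)\alpha^l(h_{\gamma'})$ gives $q^l_N\to q^l$. On reaching $l=L$, take for $F$ the indicator of $\{\sgn\bm h=\bm f\}$.
\end{pf}

This is Eq.~(7) of~\cite{MLS}, together with the self-averaging that is assumed there. Since Eq.~(\ref{eq:rec}) does not involve the architecture, \emph{weight sharing leaves the limiting distribution of Boolean functions unchanged}. The Supplemental Material extends Eq.~(\ref{eq:dense}), in probability, to all tame activations.

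The two lemmas also give the stronger equivalence noted in~\cite{MLS} for $\sigma_b=0$ and odd activations, here under the hypotheses of Theorem~1. The pairs $(S^0_i,z_i)$ are independent and identically distributed. The proof of Lemma~2 therefore allows $S^0_i$ as an extra argument of $F$, with the limit taken under $P^0\otimes\Nor(0,c)$. Apply it to $A_N=(A^1,\dots,A^l)$. For $j\ne j'$, the Gram block $(A^j)^\top A^{j'}$ is zero in one architecture and $\sigma^2(S^{j-1})^\top S^{j'-1}/N$ in the other.

If these blocks tend to zero for $j,j'\le l$, then $S^0_i,H^1_i,\dots,H^l_i$ have independent limits. An odd function of a centered Gaussian has mean zero, so the overlaps between distinct layers up to $l$ tend to zero. These give the blocks for $j,j'\le l+1$. By induction, in both architectures the empirical law of the whole trajectory $(S^0_i,H^1_i,\dots,H^L_i)$ tends to $P^0\otimes\bigotimes_l\Nor(0,c^l)$.

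We turn to sparse circuits. Consider a complete $k$-ary tree of depth $l$, with independent gates and noise, whose leaves are drawn independently from $P^0$. Let $P^l$ now denote the law of the function at its root. Splitting at the root gives
\begin{multline}
P^{l+1}(\bm f)=\sum_{\bm f_1,\dots,\bm f_k}\ \prod_{j=1}^kP^l(\bm f_j)\\
\times\E_\alpha\prod_{\gamma=1}^M\frac{1+(1-2p)f_\gamma\,\alpha(f_{1,\gamma},\dots,f_{k,\gamma})}{2}.
\label{eq:tree}
\end{multline}
For a single gate and $p=0$ this is Eq.~(8) of~\cite{MLS}.

\begin{statement}{Theorem 2}
Let $T=1+k+\dots+k^L$. For sparse circuits of either architecture,
\begin{equation}
\E\big[P^L_N(\bm f)-P^L(\bm f)\big]^2\le 3T^2/N .
\end{equation}
\end{statement}

\begin{pf}
Choose $r\in\{1,2\}$ output nodes independently and uniformly, and reveal their ancestors one by one. Until some site index occurs twice, in the same layer or in different ones, every rule, noise variable and input row is being read for the first time. Up to that moment, the exploration can be coupled to agree with $r$ independent trees whose $rT$ vertices carry independent uniform indices. A repetition has probability at most $\binom{rT}{2}/N$. Considering the event that all $r$ roots compute $\bm f$, we obtain
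\[
\big|\E[P^L_N(\bm f)^r]-P^L(\bm f)^r\big|\le r^2T^2/(2N).
\]
Expand the square and use $r=1$ and $r=2$.
\end{pf}

By Jensen's inequality, the bound persists if $P^L_N$ is first averaged over the noise, as in~\cite{MLS}. Thus \emph{sharing gates and connections also leaves the limiting distribution unchanged}, and the proof of the equivalence is complete.

\runin{Boolean functions at large depth}
For completeness we recover the examples of~\cite{MLS}, taking $L\to\infty$ after $N\to\infty$, with $\sigma_b=p=0$. In dense networks, $P^L$ is a continuous function of the correlations $\rho=c^L_{\gamma\gamma'}/c^L_{\gamma\gamma}$, because the boundary of an orthant has probability zero. It suffices to find the limits of these correlations.

With ReLU hidden units, the Gaussian integral in Eq.~(\ref{eq:rec}) sends $\rho=\cos\theta$ to $\rho+(\sin\theta-\theta\cos\theta)/\pi$~\cite{ChoSaul}. The increment is positive for $0<\theta\le\pi$, so every correlation tends to $1$. Hence $P^L$ tends to the uniform law on the two \emph{constant} functions.

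With sign units the map is $\rho\mapsto(2/\pi)\arcsin\rho$. It strictly decreases $|\rho|$ when $0<|\rho|<1$, so every correlation other than $\pm1$ tends to zero. For $\vec S^I=(\vec s,1)$ this covers all pairs of distinct inputs, and the limit is uniform on \emph{all} Boolean functions. For $\vec S^I=\vec s$, only opposite inputs keep $\rho=-1$, and the limit is uniform on the \emph{odd} functions.

A tree of two-input AND gates computes the conjunction of $2^L$ independently chosen entries of $\vec S^I$. Its law therefore concentrates on the conjunction of all the entries, and likewise for OR. For the majority gate with odd $k\ge3$ and $\vec S^I=(\vec s,-\vec s,1,-1)$, the solution of Eq.~(\ref{eq:tree}) tends to the uniform law on all Boolean functions. This is a theorem of Savick\'y~\cite{Savicky}, which~\cite{MLS} also quotes.

\runin{Entropy of Boolean functions}
The entropy $-\sum_{\bm f}P^L(\bm f)\log P^L(\bm f)$ is a continuous function of $P^L$. It is therefore the same in both architectures at each depth, and its limits follow from the examples above. Its monotonicity in $L$ is a separate question, which~\cite{MLS} studies numerically and which we do not address.

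In summary, the equivalence holds because a machine of fixed depth uses very little of its randomness. A dense network sees a Gaussian sample of fixed dimension, and the empirical law of any bounded linear image of that sample is close to the Gaussian law given by the Gram matrix of the map. An output node of a sparse circuit sees a bounded number of rules and rarely meets one twice. Neither fact depends on whether the layers share their parameters.

\onecolumngrid
\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Extension to Measurable Activation Functions}

The main text does not use this section, and no activation considered in~\cite{MLS} requires it. When an activation is discontinuous on a set of positive measure, weak convergence must be complemented by a bound on densities. We obtain one from the dichotomy behind Yang's rank stability~\cite[Appendix H]{Yang}: each new field either receives fresh noise of order one or is an exact linear combination of earlier fields.

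\begin{statement}{Proposition}
Fix $n$ and $L$, and assume only that each $\alpha^l$ is tame. In both architectures, Eq.~(\ref{eq:dense}) holds in probability, and hence in mean.
\end{statement}

\begin{pf}
We keep the notation of Lemma~1, and all limits of random quantities are in probability. For $J\subseteq\{1,\dots,d\}$, let $X_J$ have columns $x_j$, $j\in J$, and let $y_i$ be the rows of $VX_J$. By induction on $t$ we construct a fixed set $J\subseteq\{1,\dots,t\}$ and events $\Omega_N$, determined by $S^0,g_1,\dots,g_t$, such that $\Pr[\Omega_N]\to1$ and:
\begin{itemize}
\item[(a)] on $\Omega_N$, $x_s=X_J\lambda_s$ for all $s\le t$, with nonrandom vectors $\lambda_s$ independent of $N$;
\item[(b)] $X_J^\top X_J$ converges to a nonrandom positive definite matrix $K$;
\item[(c)] $\Pr[\Omega_N,\ y_i\in B]\le C\operatorname{vol}(B)$ for all $N$, all $i$ and all Borel sets $B$.
\end{itemize}
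These properties imply that, for every tame $F$,
\begin{equation}
\frac1N\sum_iF(S^0_i,y_i)\longrightarrow\E F(\bm f,y),\qquad(\bm f,y)\sim P^0\otimes\Nor(0,K).
\label{eq:borel}
\end{equation}
Indeed, for continuous $F$ this is Lemma~2 with $A_N=U^\top X_J$ and the extra argument $S^0_i$, applied along subsequences on which (b) holds almost surely. If $F$ is bounded and compactly supported, approximate each $F(\bm f,\cdot)$ in $L^1(\operatorname{vol})$ by continuous compactly supported functions; (c) bounds the expected error on $\Omega_N$ uniformly in $N$. For general $F$, the site averages of $F^2$ and $|y_i|^2$ are bounded in probability, as in Lemma~2. By the Cauchy--Schwarz inequality, the sites with $|y_i|>R$ then contribute $O(1/R)$ in probability, and Eq.~(\ref{eq:borel}) follows.

For $t=0$, take $J$ empty and $\Omega_N$ the whole space. Assume (a)--(c) at step $t$. Each of $x_1,\dots,x_{t+1}$ is built entrywise from $S^0$ or from one field $Vx_s$ with $s\le t$. By (a), for each fixed vector $u$ there is therefore a tame function $\Phi_u\ge0$, independent of $N$, such that
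\[
\big|(X_J,x_{t+1})\,u\big|^2=\frac1N\sum_i\Phi_u(S^0_i,y_i)\qquad\text{on }\Omega_N .
\]
By Eq.~(\ref{eq:borel}) and polarization, the Gram matrix of $(X_J,x_{t+1})$ converges to a matrix $K'$ with $u^\top K'u=\E\,\Phi_u(\bm f,y)$.

Suppose $K'$ is singular, and let $u\neq0$ be a null vector. Its last entry is nonzero by (b). Since $\E\,\Phi_u=0$, the function $\Phi_u(\bm f,\cdot)$ vanishes Lebesgue-almost everywhere for each $\bm f$ in the support of $P^0$. By (c), $(X_J,x_{t+1})u=0$ almost surely on $\Omega_N$. After a null set is removed, (a)--(c) hold at step $t+1$ with the same $J$.

Suppose instead that $K'$ is positive definite. On $\Omega_N$, the number $a=e_{t+1}\cdot x_{t+1}$ is the distance from $x_{t+1}$ to the column space of $X_J$, so $a^2$ is at least the least eigenvalue of the Gram matrix. For a small fixed $\delta>0$ we may thus intersect $\Omega_N$ with $\{a\ge\delta\}$, an event determined by $S^0,g_1,\dots,g_t$. Given these variables, $(Vx_{t+1})_i$ is Gaussian with standard deviation $a$. Hence (a)--(c) hold for $J\cup\{t+1\}$, with $K'$ and $C/\delta$ in place of $K$ and $C$.

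At $t=d$, (a) gives fixed matrices $\Lambda^l$ with $X^l=X_J\Lambda^l$ and $H^l_i=y_i\Lambda^l$ on $\Omega_N$. By Eq.~(\ref{eq:borel}), the site average of any tame function of $H^l_i$ converges to its centered Gaussian average with covariance
\[
(\Lambda^l)^\top K\Lambda^l=\lim\,(X^l)^\top X^l=\lim\,\big(\sigma^2q_N^{l-1}+\sigma_b^2\,\bm 1^\top\bm 1\big).
\]
The induction on $l$ in the proof of Theorem~1 now applies unchanged.
\end{pf}

\end{document}
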